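# Federated Sparse Learning with Condition-Number-Free Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated hard thresholding recovers a $\tau$-sparse model from non-IID clients at a linear rate, up to a bias. In the theorems of Tong, Liang, Zhu and Bi, this bias grows with client dissimilarity and does not decay with further rounds. Each of their messages carries at least order $\kappa^2\tau$ numbers, where $\kappa$ is the condition number.

We show that the heterogeneity bias can be removed at a communication cost that depends on neither $\kappa$ nor the number of clients. Let $\rho$ be the restricted strong convexity constant, and let $\zeta^2$ be the mean squared norm of the local gradients at the target. Our method, FedEnv-HT, reaches any squared error $\epsilon$ above the centralized statistical bias with $O(\tau\log(ed/\tau)\,\zeta^2/(\rho^2\epsilon))$ uploaded bits, plus a logarithmic start-up term. This count is the total over all clients and rounds. It takes $O(1+\zeta/(\rho\sqrt\epsilon))$ rounds and needs no dissimilarity assumption. Lower bounds for arbitrary protocols show that, in the worst case, the bit count is optimal up to the logarithm and the round count is optimal up to a constant.

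## I. Introduction

In federated learning, $N$ clients with private losses $f_i$ train one model through a server. When the model should use few features, the task is

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^N p_if_i(x)\quad\text{subject to}\quad\|x\|_0\le\tau, \tag{1}$$

where $p$ is a probability vector. Local training, as in FedAvg [2] and FedProx [3], saves communication but pulls each client toward its own minimizer. For (1), one also wants the traffic to scale with $\tau$ rather than $d$.

With centralized data, iterative hard thresholding (IHT) matches the objective value of a $\tau^*$-sparse target $x^*$ using $O(\kappa^2\tau^*)$ coordinates [4]. Adaptive regularization lowers this to $O(\kappa\tau^*)$ [5]. Running these methods on aggregated gradients causes no heterogeneity bias, but costs $d$ numbers per client in each of $\tilde O(\kappa)$ rounds.

Tong et al. [1] introduced Fed-HT and FedIter-HT and proved bounds of the form

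$$E\|x_T-x^*\|^2\le\theta^T\|x_0-x^*\|^2+g(x^*).$$

They threshold at a level $\tau_{\rm HT}=\Omega(\kappa^2\tau^*)$. They also assume $\mathcal B$-local dissimilarity,

$$\sum_ip_i\|\pi_{\mathcal I}\nabla f_i(x)\|^2\le\mathcal B^2\|\pi_{\mathcal I}\nabla f(x)\|^2\quad\text{for all }x\text{ and all index sets }\mathcal I, \tag{2}$$

where $\pi_{\mathcal I}$ is the coordinate projection. Their bias $g(x^*)$ is proportional to $\mathcal B^2$.

The closest later work is FedGradMP [6], which assumes bounded heterogeneity only at $x^*$. Its analysis needs a small restricted condition number, and it retains a bias governed by the local gradients. Federated composite methods [7] exchange $d$-dimensional vectors. Communication sublinear in $d$ is known for identically distributed data, through truncation [8] or sparsified mirror descent [9]. To our knowledge, the trade-off between heterogeneity bias and total communication for (1) had not been determined.

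**Our main contributions** are the following.

(a) We give an algorithm with a budget parameter $k\ge\tau$. It works with $\tau=\tau^*$, without (2), and converges linearly to the bias
$$\frac{O(1)}{\rho^2}\Big(\|\mathcal H_\tau(\nabla f(x^*))\|^2+\frac\tau k\sum_ip_i\|\mathcal H_k(\nabla f_i(x^*))\|^2\Big).$$
The whole run uploads $\tilde O(k)$ integers in $O(\sqrt{k/\tau})$ rounds, whatever $\kappa$ and $N$ are (Theorem 3.1).

(b) We prove that the factor $\tau/k$ cannot be improved by any protocol with $k$ bits (Theorem 4.1), or with $\sqrt{k/\tau}$ rounds (Theorem 4.2). The parameter ranges are given in those theorems.

(c) For sparse linear regression we obtain an error that reaches the pooled-data rate as $k$ grows. The corresponding bound in [1] does not improve with $N$.

The ingredients have precedents. Averages of Moreau envelopes appear in [11], [12]. Khaled and Jin [13] give smoothness-free rates for proximal steps with dense messages. Scalar random projections are used in [14]. Our server runs Lan's accelerated method [15], analyzed under state-dependent noise as in [10], [16], with hard-thresholding restarts as in [10]. The new step is Lemma A.1. It shows that, with an $\ell_1^2$-type penalty inside the envelope, one function controls the estimation error, the local solver's error and the compression variance, with no dependence on $\kappa$.

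## II. Preliminaries

| Symbol | Meaning |
|---|---|
| $\mathcal H_k(v)$ | keeps the $k$ entries of largest magnitude (all of them if $k\ge d$) |
| $\Vert v\Vert$, $\Vert v\Vert_{(k)}$ | Euclidean norms of $v$ and of $\mathcal H_k(v)$ |
| $x^*$ | any target with $\Vert x^*\Vert_0\le\tau$, where $1\le\tau\le d$ |
| $G$ | $\Vert\nabla f(x^*)\Vert_{(\tau)}$ |
| $\zeta_k^2$ | $\sum_ip_i\Vert\nabla f_i(x^*)\Vert_{(k)}^2$ |
| $D_h(x,y)$ | $h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ |

The constant $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We fix

$$q=4\ln\frac{ed}\tau,\qquad a=\frac q{q-1},\qquad\omega(u)=\tfrac12d^{2/q}\|u\|_a^2,\qquad\lambda=\frac{\rho}{2^{12}\tau}.$$

The first assumption is Assumption 1 of [1].

**Assumption 1.** Each $f_i$ is differentiable, and
$$\tfrac\rho2\|x-y\|^2\le D_{f_i}(x,y)\le\tfrac l2\|x-y\|^2\quad\text{whenever }\|x-y\|_0\le s.$$
Client $i$ can draw independent unbiased stochastic gradients with variance at most $\sigma_i^2$. We write $\kappa=l/\rho$.

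**Assumption 2.** One of the following holds:

1. $s\ge d$;
2. the $f_i$ are convex and $s\ge2+2^{15}(\kappa-1)\tau$;
3. $s\ge2+2^{15}(\kappa-1)\tau q$.

**Remark 1.** With $\tau=\tau^*$, the hypotheses of both theorems of [1] imply Assumption 2. Their Fed-HT theorem has $s=d$. Their FedIter-HT theorem uses convex losses and $s=2\tau_{\rm HT}+\tau^*$, and its condition forces $\tau_{\rm HT}\ge(64(12\kappa-1)^2+1)\tau^*$. Case 2 follows because $2^{15}(\kappa-1)\le2^{13}\kappa^2\le128(12\kappa-1)^2$.

We use two preparatory lemmas. The first is a form of the transfer principle of Oliveira [18], based on Maurey's sampling argument. All proofs are in the Appendix.

**Lemma 2.1.** Let $\nu=(l-\rho)/(s-1)$ if $2\le s<d$, and let $\nu=0$ if $s\ge d$. For all $x,w\in\mathbb R^d$,
$$\tfrac\rho2\|w\|^2-\tfrac\nu2\|w\|_1^2\le D_{f_i}(x+w,x)\le\tfrac l2\|w\|^2+\tfrac\nu2\|w\|_1^2.$$

**Lemma 2.2.** For all $u,v\in\mathbb R^d$:

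1. $\omega(u)\ge\frac12\|u\|_1^2$ and $D_\omega(u,v)\ge\frac1{2q}\|u-v\|_1^2$;
2. $\omega(u)\le2\tau\|u\|^2$ if $\|u\|_0\le2\tau$;
3. $|\langle v,u\rangle|\le\|v\|_{(k)}\big(\|u\|+\|u\|_1/\sqrt k\big)$;
4. $\|\mathcal H_\tau(v)-x^*\|\le2\|v-x^*\|$.

In each case of Assumption 2, these lemmas give

$$\nu\le\lambda/8,\qquad D_{f_i}(c+u,c+v)\ge-\tfrac\lambda2D_\omega(u,v)\quad\text{for all }c,u,v. \tag{3}$$

## III. The FedEnv-HT Algorithm

The method runs in stages. Each stage starts from a $\tau$-sparse center $c$ and searches for a correction to it. Given a query $y$, a sampled client approximately minimizes $f_i(c+u)+Q_y(u)$, where

$$Q_y(u)=\lambda\omega(u)+\tfrac L2\|u-y\|^2.$$

The minimum value is a Moreau envelope in $y$. Its smoothness constant $L$ is set by the budget and is unrelated to $l$. The client reports a rounded random projection of the envelope's gradient.

All parties share random coins, and the server only relays the uploaded integers. From these, any client can rebuild $c$ and $y$. Hence each client's total download is at most the total upload.

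---

**Algorithm 1: Federated Envelope Hard Thresholding (FedEnv-HT)**

**Input:** a $\tau$-sparse $x_0$, a budget $k\in\{\tau,2\tau,4\tau,\dots\}$, a tolerance $\epsilon>0$, and a number of stages $S\ge1$.

Draw a client $i_0\sim p$. For $t=1,\dots,S$:

1. Set $k_t=\max\{\tau,2^{t-S}k\}$ and $\epsilon_t=2^{S-t}\epsilon$.
2. Set $x_t=\mathrm{Stage}(x_{t-1},k_t,\epsilon_t)$. If $k_t=\tau$, run this stage with $p$ replaced by the point mass at $i_0$.

---

**Algorithm 2: $\mathrm{Stage}(c,k,\epsilon)$**

**Server parameters:**
$$L=\frac{\rho k}\tau,\quad J=\Big\lceil100\sqrt{k/\tau}\Big\rceil,\quad m=\lceil320\tau qJ\rceil,\quad\gamma=\sqrt{L\rho\epsilon},\quad\Psi(z)=2L\|z\|^2+\frac L\tau\omega(z).$$

**Local parameters:**
$$\eta=\frac1{4(l/L+q)},\quad\delta=\frac1{32J^2},\quad K=\Big\lceil\frac2\eta\ln\frac1\delta\Big\rceil,\quad b_i=1+\Big\lfloor\frac{\eta\sigma_i^2}{\delta L\rho\epsilon}\Big\rfloor.$$

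Set $w_0=z_0=0$. For $j=1,\dots,J$, with $\beta_j=2/(j+1)$:

1. Set $y=y_j=(1-\beta_j)w_{j-1}+\beta_jz_{j-1}$.
2. Independently draw clients $i_1,\dots,i_m\sim p$ and uniform sign vectors $\xi_1,\dots,\xi_m\in\{\pm1\}^d$.
3. Each drawn client $i$ starts at $u^0=\arg\min Q_y$ and takes $K$ steps
$$\nabla Q_y(u^{n+1})=(1-\eta)\nabla Q_y(u^n)-\eta\hat g^n,$$
where $\hat g^n$ averages $b_i$ stochastic gradients of $f_i$ at $c+u^n$. It sets $\tilde r_i=L(y-u^K)$.
4. For each $h\le m$, client $i_h$ rounds $\langle\xi_h,\tilde r_{i_h}\rangle/\gamma$ without bias to an adjacent integer $I_h$ and uploads it.
5. Set $v_j=\frac\gamma m\sum_hI_h\xi_h$. Define $z_j$ by $\nabla\Psi(z_j)=\nabla\Psi(z_{j-1})-jv_j$, and set $w_j=(1-\beta_j)w_{j-1}+\beta_jz_j$.

**Return** $\mathcal H_\tau(c+w_J)$.

---

The stages with $k_t=\tau$ come first and involve only client $i_0$. That client simulates them alone and uploads all their integers in one round. Inverting $\nabla Q_y$ or $\nabla\Psi$ reduces to scalar root finding, because the equations separate over coordinates once the $\ell_a$ norm of the solution is fixed. We treat these operations as exact.

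**Theorem 3.1.** Let Assumptions 1 and 2 hold. For any $x^*$ with $\|x^*\|_0\le\tau$, the $\tau$-sparse output of FedEnv-HT satisfies

$$E\|x_S-x^*\|^2\le4^{-S}\|x_0-x^*\|^2+C\big(g_k(x^*)+\epsilon\big),\qquad g_k(x^*)=\frac1{\rho^2}\Big(G^2+\frac\tau k\zeta_k^2\Big).$$

The costs are as follows.

1. The run takes $O(\sqrt{k/\tau})$ rounds, and a single round if $k=\tau$.
2. All clients together upload $O((k+S\tau)q)$ integers. The expected total number of bits is
$$O\Big((k+S\tau)\,q\,\log\Big(2+\frac{g_k(x^*)+2^{-S}\|x_0-x^*\|^2}\epsilon\Big)\Big).$$
3. Client $i$ evaluates $O\big(S(\kappa+q)+\sqrt{k/\tau}\,\log(2k/\tau)\,(q+\sigma_i^2/(\rho^2\epsilon))\big)$ stochastic gradients.

To compare with [1], set $\tau=\tau^*$ and suppose that (2) holds. Applying (2) to the union of the clients' top-$k$ supports gives $\zeta_k^2\le\mathcal B^2\|\nabla f(x^*)\|_{(Nk)}^2$. For $k\in[\tau_{\rm HT},2\tau_{\rm HT})$, it follows that

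$$\rho^2g_k(x^*)\le\|\nabla f(x^*)\|_{(\tau^*)}^2+O(\kappa^{-2})\,\mathcal B^2\|\nabla f(x^*)\|_{(2N\tau_{\rm HT})}^2.$$

The FedIter-HT bound contains the last gradient term without the factor $\kappa^{-2}$. Up to logarithms, our entire run at this budget costs as much as one FedIter-HT message from one client. Larger budgets drive the last term to zero.

**Remark 2.** Read literally, [1] takes $x^*$ optimal at a sparsity level larger than $\|x^*\|_0$. Then $\nabla f(x^*)=0$, and under (2) both their bias and ours vanish. For a general sparse target, the correct prefactor is $\rho^{-2}$, which is the one used in the comparison above. The large-$K$ prefactor of order $1/(\rho l)$ printed for Fed-HT does not extend to that case. For example, take identical clients with
$$f(x)=\tfrac l2(x_1-1)^2+\tfrac\rho2(x_2-\tfrac12)^2+\tfrac\rho2\sum_{j>2}x_j^2$$
and $x^*=e_1$. Fed-HT with exact gradients converges to squared error $\|\nabla f(x^*)\|^2/\rho^2$.

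**Corollary 3.1.1.** Let $\zeta\ge\zeta_d$, $R\ge\|x_0-x^*\|$ and $\epsilon\ge G^2/\rho^2$, with $\epsilon>0$. FedEnv-HT attains expected squared error $O(\epsilon)$ in $O(1+\zeta/(\rho\sqrt\epsilon))$ rounds, with an expected total of
$$O\Big(\tau\log\frac{ed}\tau\,\Big[\frac{\zeta^2}{\rho^2\epsilon}+\log\Big(2+\frac{R^2}\epsilon\Big)\Big]\Big)\ \text{bits}.$$

**Corollary 3.1.2.** Under the conditions of Theorem 3.1,
$$E[f(x_S)-f(x^*)]\le G^2/l+2l\,E\|x_S-x^*\|^2.$$

Smoothness is needed only to make the local computation efficient.

**Corollary 3.1.3.** Assume only the lower inequality of Assumption 1, at level $s=2\tau$. If clients know their losses and have unlimited computation, the error, round and bit bounds of Theorem 3.1 remain attainable.

### A. Statistical analysis for M-estimators

**Sparse linear regression.** Let $p_i=1/N$ and $f_i(x)=\frac1{2B}\|Y^{(i)}-Z^{(i)}x\|^2$. Each $Z^{(i)}\in\mathbb R^{B\times d}$ is a fixed design whose columns have norm at most $\sqrt B$. The noise vectors $Y^{(i)}-Z^{(i)}x^*$ are independent $\mathcal N(0,\varsigma^2I)$.

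**Corollary 3.1.4.** Suppose Assumptions 1 and 2 hold, with exact local gradients. Taking expectations over the noise as well,
$$E\|x_S-x^*\|^2\le4^{-S}\|x_0-x^*\|^2+C\epsilon+\frac{C\varsigma^2\tau}{\rho^2B}\Big[\frac{\log(ed/\tau)}N+\log\Big(1+\frac dk\Big)\Big].$$

The regression bound in [1] has a factor $2N\tau_{\rm HT}+\tau^*$, which cancels the gain from having $N$ clients. The bound above reaches the pooled rate at $k\asymp Nd/\log(ed/\tau)$.

## IV. Lower Bounds

A *$(T,M)$-protocol* has $T$ rounds. In each round, the public coins and the earlier messages determine which clients speak. Each speaker sends a word of a prefix-free code. The word may depend arbitrarily on the speaker's loss, its private coins, the public coins and all earlier rounds. On every instance, the expected total length is at most $M$ bits. The output $\hat x$ is any function of the messages and public coins, and need not be sparse.

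Let $\mathcal F$ be the class of instances $((f_i),x^*)$ with $p_i=1/N$, quadratic $\rho$-strongly convex losses, and
$$\|x^*\|_0\le\tau,\qquad\|x^*\|\le\zeta/\rho,\qquad G\le G_0,\qquad\zeta_d\le\zeta.$$
Let $\mathcal R(T,M)$ be the infimum of $\sup_{\mathcal F}E\|\hat x-x^*\|^2$ over $(T,M)$-protocols.

**Theorem 4.1.** Let $N\ge2$ be a power of two, $M\ge\tau$ and $d\ge65NM$. For every $T$,
$$\mathcal R(T,M)\ge\frac1{1040\rho^2}\min\Big\{\frac{\tau\zeta^2}M,\ N^2G_0^2\Big\}.$$
The hard instances have $\kappa=1$.

The proof adapts the information complexity of multiparty disjointness [20], [21]. Braverman et al. [22] proved a related trade-off for sparse Gaussian mean estimation.

**Theorem 4.2.** Let $N$ be even, $\ell=2T+2\le\tau$, $M\ge1$ and $d\ge17\ell^3M$. Even for $G_0=0$,
$$\mathcal R(T,M)\ge\frac{\zeta^2}{128\rho^2\ell^2}.$$
The hard instances have $\kappa=1+8\ell^2$.

Here we hide the split chain of Arjevani and Shamir [23] among random paths, and follow the pointer-chasing arguments of [24], [25].

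**Corollary 4.2.1.** Assume the conditions of both theorems, $\frac\zeta N\sqrt{\tau/M}\le G_0\le\zeta$, and $M\ge C\tau q$. Then
$$\Omega\Big(G_0^2+\frac{\zeta^2}{T^2}+\frac{\tau\zeta^2}M\Big)\le\rho^2\,\mathcal R(T,M)\le O\Big(G_0^2+\frac{\zeta^2}{T^2}+\frac{\tau\zeta^2}M\log\frac{ed}\tau\Big).$$

## V. Conclusion

The heterogeneity bias in federated sparse learning can be made inversely proportional to the total number of uploaded bits, at a rate that is optimal up to one logarithm. The condition number affects only the local work and the level $s$ needed to do that work efficiently.

Our constants are large and have not been optimized, and we report no experiments. The method uses shared randomness, and our count does not charge a broadcast once per recipient. We do not claim round optimality when $\kappa\ll T^2$ or $T\gg\tau$. Nor do we claim bit optimality when $N^2G_0^2\ll\tau\zeta^2/M$ or $d\ll NM$.

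## Appendix

### A. Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* The case $s\ge d$ is Assumption 1, so let $s<d$. The functions $f_i-\frac\rho2\|\cdot\|^2$ and $\frac l2\|\cdot\|^2-f_i$ are convex along every line with an $s$-sparse direction. Mollifying $f_i$ preserves this property, so first suppose that $f_i$ is smooth.

Let $h$ be either function, and let $A$ be its Hessian at any point. Then $v^\top Av\ge0$ for every $s$-sparse $v$. The two Hessians sum to $(l-\rho)I$, so $A_{jj}\le l-\rho$.

For $w\ne0$, let $X_1,\dots,X_s$ be independent, each equal to $\|w\|_1\operatorname{sign}(w_j)e_j$ with probability $|w_j|/\|w\|_1$. Their sum $X$ is $s$-sparse, so
$$0\le E[X^\top AX]\le s(s-1)\,w^\top Aw+s(l-\rho)\|w\|_1^2.$$
Thus $\theta\mapsto h(x+\theta w)+\frac\nu2\theta^2\|w\|_1^2$ is convex. Convexity survives the pointwise limit that removes the mollifier. The tangent inequality at $\theta=0$, for the two choices of $h$, gives both claims. ∎

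*Lemma 2.2.* Hölder's inequality gives $\|u\|_1\le d^{1/q}\|u\|_a$. For $1<a\le2$, the function $\frac12\|\cdot\|_a^2$ is $(a-1)$-strongly convex with respect to $\|\cdot\|_a$ [19]. Since $a-1\ge1/q$, part 1 follows.

For $2\tau$-sparse $u$, we have $\|u\|_a^2\le(2\tau)^{1-2/q}\|u\|^2$. Together with $(d/2\tau)^{2/q}\le\sqrt e<2$, this gives part 2.

For part 3, split $v$ into $\mathcal H_k(v)$ and a remainder whose entries are at most $\|v\|_{(k)}/\sqrt k$ in magnitude. Part 4 follows from $\|\mathcal H_\tau(v)-v\|\le\|x^*-v\|$. ∎

### B. Proof of Theorem 3.1

We first analyze one call $\mathrm{Stage}(c,k,\epsilon)$ with $\|c\|_0\le\tau$ and $k\ge\tau$. Put $u^*=x^*-c$, $R=\|u^*\|$ and $g_k=g_k(x^*)$. The vector $u^*$ is $2\tau$-sparse.

By (3), the function $f_i(c+\cdot)+\lambda\omega$ is convex. Its Moreau envelope
$$\phi_i(y)=\min_u\{f_i(c+u)+Q_y(u)\}$$
is therefore convex and $L$-smooth. Its gradient is $r_i=L(y-u_i)$, where $u_i=u_i(y)$ is the minimizer. Define
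$$\phi=\sum_ip_i\phi_i,\qquad\mathcal E=\rho\big(3\cdot2^{-12}R^2+2^{17}g_k+\epsilon\big),\qquad\Delta(y)=\phi(y)-\phi(u^*)+\mathcal E.$$

**Lemma A.1.** Let $\bar Q=\sum_ip_iQ_y(u_i)$. For every $y$,
$$\Delta(y)\ge\frac\rho{12}\|y-u^*\|^2+\frac12\bar Q+\rho\epsilon.$$

*Proof.* Put $\bar u=\sum p_iu_i$, $\bar\omega=\sum p_i\omega(u_i)$, and
$$V^2=\sum p_i\|u_i-y\|^2,\qquad W^2=\sum p_i\|u_i-u^*\|^2,\qquad Y^2=\sum p_i\|u_i-u^*\|_1^2.$$
Then $\bar Q=\lambda\bar\omega+\frac L2V^2$ and $Y^2\le4\bar\omega+4\tau R^2$. Lemma 2.1 and (3) give
$$\phi(y)-f(x^*)\ge\Xi+\tfrac\rho2W^2-\tfrac\lambda{16}Y^2+\bar Q,$$
where
$$\Xi=\sum p_i\langle\nabla f_i(x^*),u_i-\bar u\rangle+\langle\nabla f(x^*),\bar u-u^*\rangle.$$

We have $\sum p_i\|u_i-\bar u\|^2\le V^2$ and $\sum p_i\|u_i-\bar u\|_1^2\le4Y^2$. Also $\|\bar u-u^*\|\le W$ and $\|\bar u-u^*\|_1\le Y$. Lemma 2.2(3), Cauchy–Schwarz and Young's inequality now yield
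$$\begin{aligned}|\Xi|&\le\zeta_kV+GW+\Big(\frac{2\zeta_k}{\sqrt k}+\frac G{\sqrt\tau}\Big)Y\\&\le\frac L8V^2+\frac\rho4W^2+\frac\lambda{16}Y^2+\frac{2\zeta_k^2}L+\frac{G^2}\rho+\frac{20\rho^2g_k}{\lambda\tau}.\end{aligned}$$
The last three terms sum to at most $2^{17}\rho g_k$. Substituting this and the bound on $Y^2$,
$$\phi(y)-f(x^*)\ge\tfrac\rho4W^2+\tfrac L8V^2+\tfrac12\bar Q-\tfrac12\lambda\tau R^2-2^{17}\rho g_k.$$

Since $L\ge\rho$, the first two terms on the right sum to at least $\frac\rho{12}(V+W)^2\ge\frac\rho{12}\|y-u^*\|^2$. Finally, choosing $u=u^*$ in each envelope gives $\phi(u^*)\le f(x^*)+2\lambda\tau R^2$. ∎

**Lemma A.2.** For a fixed query $y$,
$$\sum p_iE\|\tilde r_i-r_i\|^2\le4L\delta\,\Delta(y),\qquad\gamma^2E[I_h^2]\le10L\,\Delta(y).$$

*Proof.* We use a relative smoothness argument in the style of [17]. Fix $i$, and write $F=f_i(c+\cdot)$, $Q=Q_y$ and $\vartheta^n=\hat g^n-\nabla F(u^n)$. Lemmas 2.1 and 2.2, with (3), give
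$$-\tfrac12D_Q\le D_F\le(l/L+q)D_Q=D_Q/(4\eta).$$

The local update gives the identity
$$\begin{aligned}D_Q(u_i,u^{n+1})={}&(1-\eta)\big[D_Q(u_i,u^n)-D_Q(u^{n+1},u^n)\big]\\&+\eta\big[(F+Q)(u_i)-(F+Q)(u^{n+1})\big]\\&+\eta\big[D_F(u^{n+1},u^n)-D_F(u_i,u^n)+\langle\vartheta^n,u_i-u^{n+1}\rangle\big].\end{aligned}$$
The second line is nonpositive because $u_i$ minimizes $F+Q$. Since $\eta\le\frac14$,
$$D_Q(u_i,u^{n+1})\le(1-\tfrac\eta2)D_Q(u_i,u^n)-\tfrac L4\|u^{n+1}-u^n\|^2+\eta\langle\vartheta^n,u_i-u^{n+1}\rangle.$$
The last two terms sum to at most $\eta\langle\vartheta^n,u_i-u^n\rangle+\eta^2\|\vartheta^n\|^2/L$, whose mean is at most $\eta^2\sigma_i^2/(Lb_i)$. Also $D_Q(u_i,u^0)\le Q(u_i)$. Unrolling the recursion,
$$\tfrac L2E\|u^K-u_i\|^2\le\delta Q(u_i)+\frac{2\eta\sigma_i^2}{Lb_i}\le\delta\big(Q(u_i)+2\rho\epsilon\big).$$
Multiply by $2L$, average over $i$, and apply Lemma A.1. This proves the first claim.

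Lemma A.1 also gives $\sum p_i\|r_i\|^2\le2L\bar Q\le4L\Delta(y)$ and $\gamma^2\le L\Delta(y)$. Since $E[\xi_h\xi_h^\top]=I$ and rounding adds variance at most $\frac14$,
$$\gamma^2E[I_h^2]\le\sum p_iE\|\tilde r_i\|^2+\gamma^2/4\le(8+8\delta+\tfrac14)L\Delta(y).\qquad∎$$

**Lemma A.3.** The output $x^+$ of a stage satisfies
$$E\|x^+-x^*\|^2\le\tfrac14R^2+C_0(g_k+\epsilon),\qquad C_0=2^{25}.$$
The stage uploads $mJ=O(kq)$ integers. Their expected total length is $O\big(kq\log(2+(R^2+g_k)/\epsilon)\big)$ bits.

*Proof.* Let $A_j=j(j+1)/2$, so that $\beta_j=j/A_j$ and $A_j\beta_j^2\le2$. Define the potential
$$P_j=A_j\Delta(w_j)+D_\Psi(u^*,z_j)+(A_J-A_j)\mathcal E.$$
All three terms are nonnegative, and $D_\Psi(u^*,z_j)\ge2L\|z_j-u^*\|^2$.

*Step 1: the gap at the query point.* Put $y'=(1-\beta_j)w_{j-1}+\beta_ju^*$. Convexity and $\Delta(u^*)=\mathcal E$ give
$$A_j\Delta(y')\le A_{j-1}\Delta(w_{j-1})+j\mathcal E. \tag{4}$$
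The function $\Delta$ is nonnegative and $L$-smooth, so $\|\nabla\Delta\|^2\le2L\Delta$. It follows that $\Delta(y_j)\le2\Delta(y')+L\|y_j-y'\|^2$. Since $y_j-y'=\beta_j(z_{j-1}-u^*)$,
$$j^2\Delta(y_j)\le2A_j\Delta(y_j)\le4P_{j-1}. \tag{5}$$

*Step 2: one round.* Smoothness at $y_j$, followed by convexity, gives
$$\Delta(w_j)\le\Delta(y')+\langle\nabla\phi(y_j),w_j-y'\rangle+\tfrac L2\|w_j-y_j\|^2.$$
Multiply by $A_j$ and use (4):
$$A_j\Delta(w_j)\le A_{j-1}\Delta(w_{j-1})+j\mathcal E+j\langle\nabla\phi(y_j),z_j-u^*\rangle+L\|z_j-z_{j-1}\|^2.$$
The server update satisfies
$$j\langle v_j,z_j-u^*\rangle=D_\Psi(u^*,z_{j-1})-D_\Psi(u^*,z_j)-D_\Psi(z_j,z_{j-1}).$$

For the analysis, let every client compute $\tilde r_i$, whether or not it is drawn. Split $v_j-\nabla\phi(y_j)=\alpha+\chi$, where $\alpha=\sum p_i(\tilde r_i-r_i)$ and $\chi=v_j-\sum p_i\tilde r_i$. Then
$$P_j-P_{j-1}\le-j\langle\alpha+\chi,z_j-u^*\rangle-L\|z_j-z_{j-1}\|^2-\tfrac L\tau D_\omega(z_j,z_{j-1}).$$
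In the next two steps, expectations are conditional on the earlier rounds.

*Step 3: the local error.* Two applications of Young's inequality give
$$-j\langle\alpha,z_j-u^*\rangle-L\|z_j-z_{j-1}\|^2\le\frac LJ\|z_{j-1}-u^*\|^2+\frac{(J+1)j^2}{4L}\|\alpha\|^2.$$
By Lemma A.2 and (5), the mean of the right side is at most $(\frac1{2J}+8J\delta)P_{j-1}=\frac3{4J}P_{j-1}$.

*Step 4: the compression error.* Given the $\tilde r_i$, the vector $\chi$ is an average of $m$ independent centered copies of $\gamma I_h\xi_h$. Hence $\langle\chi,z_{j-1}-u^*\rangle$ has mean zero. The remaining terms are at most $\Phi(-j\chi)$, where
$$\Phi(\theta)=\sup_z\Big\{\langle\theta,z-z_{j-1}\rangle-\tfrac L\tau D_\omega(z,z_{j-1})\Big\}.$$
We have $\Phi(0)=0$. By Lemma 2.2(1) and conjugate duality,
$$\Phi(\theta+\theta')\le\Phi(\theta)+\langle\nabla\Phi(\theta),\theta'\rangle+\frac{\tau q}{2L}\|\theta'\|_\infty^2.$$
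Add the $m$ centered summands one at a time, as in [10, Lemma 1]. The linear terms have mean zero, and centering multiplies the mean squared $\ell_\infty$ norm by at most 4. With $\|\xi_h\|_\infty=1$, Lemma A.2 and (5), we get
$$E\,\Phi(-j\chi)\le\frac{\tau q}{2L}\cdot\frac{j^2}m\cdot40L\Delta(y_j)\le\frac{80\tau q}mP_{j-1}\le\frac{P_{j-1}}{4J}.$$

*Step 5: the error bound.* Steps 2 to 4 give $EP_j\le(1+1/J)EP_{j-1}$. By Lemma 2.2(2), $P_0\le4LR^2+A_J\mathcal E$. Also $4L/A_J\le8\cdot10^{-4}\rho$. Therefore, for all $j\le J$,
$$EP_j\le eP_0\le eA_J\rho\big(R^2/600+2^{17}g_k+\epsilon\big). \tag{6}$$
Lemmas 2.2(4) and A.1 give $\|x^+-x^*\|^2\le48P_J/(\rho A_J)$. The error bound follows because $48e/600<\frac14$ and $48e\cdot2^{17}<2^{25}$.

*Step 6: the bits.* A signed Elias code represents an integer $I$ with $O(\log(2+I^2))$ bits. In round $j$, Lemma A.2, (5) and (6) give
$$E[I_h^2]\le C(J/j)^2(R^2+g_k+\epsilon)/\epsilon.$$
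Apply Jensen's inequality and sum over rounds, using $\sum_{j\le J}\ln(J/j)\le J$. ∎

*Completion of the proof.* From here on, $k$ and $\epsilon$ are the inputs of Algorithm 1. Since $2^{t-S}k\le k_t\le k$, we have $g_{k_t}\le2^{S-t}g_k$.

In a stage with $k_t=\tau$, condition on $i_0$ and apply Lemma A.3 to the one-client problem. Its bias term is $2\|\nabla f_{i_0}(x^*)\|_{(\tau)}^2/\rho^2$, whose mean over $i_0$ is at most $2g_\tau$. So in every stage, the error $E_t=E\|x_t-x^*\|^2$ satisfies
$$E_t\le\tfrac14E_{t-1}+2C_0\,2^{S-t}(g_k+\epsilon).$$
By induction,
$$E_t\le4^{-t}E_0+4C_0\,2^{S-t}(g_k+\epsilon).$$
Taking $t=S$ proves the error bound.

The same estimate gives $(E_{t-1}+2g_{k_t})/\epsilon_t\le C\big(1+(g_k+2^{-S}E_0)/\epsilon\big)$. Claim 2 now follows from Lemma A.3, Jensen's inequality and $\sum_tk_t\le2k+S\tau$.

Write $J_t$ for the value of $J$ in stage $t$. The number of rounds is at most $1+\sum_{t:k_t>\tau}J_t$. This sum is dominated by a geometric series, which gives claim 1.

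In stage $t$, client $i$ uses at most
$$J_tKb_i=O\Big(J_t\log J_t\,\Big[\frac{\kappa\tau}{k_t}+q+\frac{\sigma_i^2}{\rho^2\epsilon_t}\Big]\Big)$$
stochastic gradients. Summing over $t$, with $J_t\log J_t=O(k_t/\tau)$ for the first term, gives claim 3. ∎

### C. Proofs of Corollaries 3.1.1 to 3.1.4

*Corollary 3.1.1.* Take the smallest admissible $k\ge\tau\zeta^2/(\rho^2\epsilon)$, and take $S=\lceil\log_2(2+R^2/\epsilon)\rceil$. Then $g_k\le2\epsilon$ and $2^{-S}R^2\le\epsilon$. Apply Theorem 3.1. ∎

*Corollary 3.1.2.* The vector $w=x_S-x^*$ is $2\tau$-sparse, and $2\tau\nu\le l$. Lemma 2.1 gives
$$f(x_S)-f(x^*)\le\sqrt2\,G\|w\|+l\|w\|^2\le G^2/l+2l\|w\|^2.\qquad∎$$

*Corollary 3.1.3.* In the local problem, replace $f_i$ by the closed convex function
$$\tilde f_i(x)=\sup_{\|v\|_0\le\tau}\Big\{f_i(v)+\langle\nabla f_i(v),x-v\rangle+\tfrac\rho2\|x-v\|^2\Big\},$$
and solve that problem exactly. Restricted strong convexity gives $\tilde f_i(x^*)=f_i(x^*)$. The choice $v=x^*$ gives the lower bound used in Lemma A.1, with $\nu=0$. Convexity and these two facts are all that Lemma A.1 needs. Lemma A.2 holds with $\tilde r_i=r_i$, and the rest of the proof is unchanged. ∎

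*Corollary 3.1.4.* Let $v$ have centered Gaussian entries, each of variance at most $\theta$. For $k\le d$, convexity of the exponential gives
$$E\exp\big(\|v\|_{(k)}^2/(4k\theta)\big)\le\frac1k\sum_jE\,e^{v_j^2/(4\theta)}\le\sqrt2\,d/k.$$
For $k>d$, we have $E\|v\|_{(k)}^2\le d\theta$. In both cases $E\|v\|_{(k)}^2\le Ck\theta\log(1+d/k)$, using Jensen's inequality in the first.

Apply this bound to $\nabla f_i(x^*)$ with $\theta=\varsigma^2/B$, and to $\nabla f(x^*)$ with $\theta=\varsigma^2/(NB)$. Then average Theorem 3.1 over the noise. ∎

### D. Proof of Theorem 4.1

*Instances.* Use $\tau$ blocks of $n=\lceil64NM/\tau\rceil$ coordinates each, so that $n\tau\le65NM\le d$. Draw the following independently.

- For each block $b$, let $V_b$ be empty with probability $\frac12$. Otherwise let it be a uniform coordinate of the block, which we call *planted*.
- For each coordinate $j$ in a block, draw a uniform owner $O_j\in[N]$ and a uniform bit $X_j$.

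Set $a_{ij}=1$ if $j$ is planted, or if $O_j=i$ and $X_j=1$. Set $a_{ij}=0$ otherwise. Let
$$f_i(x)=\tfrac\rho2\|x-\mu a_i\|^2,\qquad x^*=\mu\mathbf 1_{\rm planted},\qquad\mu^2=\rho^{-2}\min\Big\{\frac{\zeta^2}{65M},\frac{N^2G_0^2}\tau\Big\}.$$
Then $\zeta_d^2\le\rho^2\mu^2n\tau/N\le\zeta^2$ and $G^2\le\tau\rho^2\mu^2/N^2\le G_0^2$. Also $\|x^*\|^2\le\tau\mu^2\le\zeta^2/\rho^2$. So every such instance lies in $\mathcal F$.

*Information.* Let $\Pi$ be the transcript together with the public coins. Let $\mathsf h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. We use three facts from [20].

- If $X$ is a uniform bit, then $I(X;\Pi)$, in bits, is at least the value of $\mathsf h^2$ between the two conditional laws of $\Pi$.
- Total variation distance satisfies $\mathrm{TV}\le\sqrt2\,\mathsf h$.
- (Cut and paste.) Given two input tuples, exchanging the inputs of some players between them does not change $\mathsf h$ between the two transcript laws.

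Fix a coordinate $j$ in block $b$, and condition on $\Theta_j=(O_{-j},V_{-b})$. For $A\subseteq[N]$, let $P_A$ be the law of $\Pi$ when column $j$ equals $\mathbf 1_A$ and no other coordinate of block $b$ is planted. The protocol may be extended arbitrarily to inputs outside $\mathcal F$. Given $\Theta_j$, the remaining entries of different clients are independent. They act as private coins, so cut and paste applies.

We recall Jayram's argument [21]. For a partition $A_1,\dots,A_t$ of $[N]$ with $t$ even,
$$\sum_r\mathsf h^2(P_\emptyset,P_{A_r})\ge\frac1t\sum_{r<r'}\mathsf h^2(P_{A_r},P_{A_{r'}})=\frac1t\sum_{r<r'}\mathsf h^2(P_\emptyset,P_{A_r\cup A_{r'}}).$$
The inequality holds for squared distances in any Hilbert space, and the equality is cut and paste. A uniform pairing of the parts contains each pair with probability $1/(t-1)$. Hence merging along some pairing multiplies the left side by at most $t/(t-1)$. Start from singletons and repeat. Since $\prod_{r\ge1}(1-2^{-r})>\frac14$,
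$$\sum_i\mathsf h^2(P_\emptyset,P_{\{i\}})\ge\tfrac14\mathsf h^2(P_\emptyset,P_{[N]}).$$

The $X_j$ are independent given $(O,V)$. Keeping only the event that $V_b$ is empty, and averaging over $O_j$, we obtain
$$M\ge I(X;\Pi\mid O,V)\ge\sum_jI(X_j;\Pi\mid O,V)\ge\frac1{8N}\sum_jE_{\Theta_j}\mathsf h^2(P_\emptyset,P_{[N]}).$$
Put $t_j=E_{\Theta_j}\mathrm{TV}(P_\emptyset,P_{[N]})$. The average of $t_j$ over the $n\tau$ coordinates is at most $\sqrt{16NM/(n\tau)}\le\frac12$.

*Error.* Coordinate $j$ is planted with probability $1/(2n)$. In that case $x_j^*=\mu$ and the transcript has law $P_{[N]}$. The event that $V_b$ is empty and $X_j=0$ has probability $\frac14\ge1/(2n)$. In that case $x_j^*=0$ and the law is $P_\emptyset$. Both events are independent of $\Theta_j$. Considering the test $\hat x_j\ge\mu/2$ gives
$$E(\hat x_j-x_j^*)^2\ge\frac{\mu^2}4\cdot\frac{1-t_j}{2n}.$$
Summing over $j$ yields $E\|\hat x-x^*\|^2\ge\tau\mu^2/16$. ∎

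### E. Proof of Theorem 4.2

*Instances.* Let $n=\lceil16\ell^2M\rceil$. Index $\ell n\le d$ coordinates by pairs $(t,v)$, with layer $0\le t<\ell$ and $v\in[n]$. Draw independent uniform permutations $\pi_1,\dots,\pi_{\ell-1}$ of $[n]$. Set $z_0=1$ and $z_t=\pi_t(z_{t-1})$.

Split the clients into two equal parties $\iota\in\{0,1\}$. With $\mu^2=\zeta^2/(4\rho^2\ell^3)$, give each client of party $\iota$ the loss
$$f^{\iota}(x)=\tfrac\rho2\|x\|^2-\rho\ell\mu\,x_{0,1}+2\rho\ell^2\sum_{\substack{1\le t<\ell\\t\equiv\iota\ (\mathrm{mod}\ 2)}}\ \sum_v\big(x_{t-1,v}-x_{t,\pi_t(v)}\big)^2.$$

The average $f$ separates over $n$ disjoint paths. Its unconstrained minimizer $x^*$ is therefore supported on the path $(t,z_t)$, and $G=0$. Write $w_t=x^*_{t,z_t}$. Summing the stationarity equations gives
$$\sum_tw_t=\ell\mu,\qquad2\ell^2(w_{t-1}-w_t)=\sum_{t'\ge t}w_{t'}\quad(1\le t<\ell).$$
By backward induction, all $w_t$ have the same sign, so they are positive. Hence $0\le w_{t-1}-w_t\le\mu/(2\ell)$ and $\mu/2\le w_t\le3\mu/2$.

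At $x^*$ we have $\nabla f^0=-\nabla f^1=\frac12(\nabla f^0-\nabla f^1)$. This vector has at most $\ell$ nonzero entries, each at most $2\rho\ell\mu$ in magnitude. Thus $\zeta_d\le\zeta$. Also $\|x^*\|\le\zeta/\rho$, so the instance lies in $\mathcal F$.

*An entropy inequality.* Carlen, Lieb and Loss [26, Theorem 1.1] prove that, for a uniform permutation $\pi$ and nonnegative functions $\varphi_v$,
$$E\prod_v\varphi_v(\pi(v))\le\prod_v\Big(\frac1n\sum_u\varphi_v(u)^2\Big)^{1/2}.$$
Let $P$ be a law on permutations with marginals $P_v$, and take $\varphi_v=\sqrt{nP_v}$. The right side then equals 1. The variational formula for relative entropy gives $\sum_v\mathrm{KL}(P_v\|\mathrm{unif})\le2\,\mathrm{KL}(P\|\mathrm{unif})$. Consequently, for any random variable $W$,
$$\sum_vI(\pi(v);W)\le2I(\pi;W). \tag{7}$$

*The path stays hidden.* Pad the protocol with empty rounds. Let $W_t$ consist of the public coins, the messages of the first $t$ rounds, and $z_0,\dots,z_t$. Each newly revealed item is a function of earlier items and of one party's permutations and private coins. So the two parties' data remain independent given $W_t$.

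Let $\delta_t$ be the expected total variation distance between the law of $z_{t+1}$ given $W_t$ and the uniform law. Then $\delta_0=0$.

For $1\le t\le\ell-2$, let $W'$ consist of $W_{t-1}$ and the round-$t$ messages of the party holding $\pi_{t+1}$. The other party determines $z_t$ and the remaining round-$t$ messages. Given $W'$, these are independent of $\pi_{t+1}$, and they have the same law as given $W_{t-1}$.

Let $\theta(v)\in[0,1]$ be the total variation distance from uniform of the law of $\pi_{t+1}(v)$ given $W'$. Pinsker's inequality (in nats), Jensen's inequality and (7) give
$$\delta_t=E\,\theta(z_t)\le\delta_{t-1}+\frac1n\sum_vE\,\theta(v)\le\delta_{t-1}+\sqrt{I(\pi_{t+1};W')/n}.$$
The permutation $\pi_{t+1}$ is independent of the public coins and $z_0,\dots,z_{t-1}$. So $I(\pi_{t+1};W')$ is at most the entropy of the messages given the public coins, which is at most $M$. Hence $\delta_t\le\ell\sqrt{M/n}\le\frac14$.

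*Error.* Consider any of the $\ell/2$ layers $t\ge T+1$. The output $\hat x$ is a function of $W_{t-1}$. So the index of its largest entry in layer $t$, with ties broken by a fixed rule, equals $z_t$ with probability at most $1/n+\frac14\le\frac12$. When it differs from $z_t$, that layer contributes squared error at least $w_t^2/2\ge\mu^2/8$. Therefore
$$E\|\hat x-x^*\|^2\ge\frac{\ell\mu^2}{32}=\frac{\zeta^2}{128\rho^2\ell^2}.\qquad∎$$

### F. Proof of Corollary 4.2.1

The losses $f_i=\frac\rho2\|x\|^2$ belong to $\mathcal F$ with either target $x^*=\pm G_0e_1/\rho$. Hence $\mathcal R(T,M)\ge G_0^2/\rho^2$. Theorems 4.1 and 4.2 supply the other two terms of the lower bound.

For the upper bound, run FedEnv-HT with exact local solves and
$$x_0=0,\qquad\epsilon=(G_0^2+\tau\zeta^2/k)/\rho^2,\qquad S=1+\log_2(k/\tau).$$
Then $g_k\le\epsilon$, $2^{-S}\|x^*\|^2\le\epsilon$ and $S\tau\le k$. By Theorem 3.1, the error is $O(\epsilon)$ and the cost is $O(kq)$ bits. The run takes $O(\sqrt{k/\tau})$ rounds, and one round if $k=\tau$. The largest admissible $k$ for which these bounds fit both budgets is of order $\min\{\tau T^2,M/q\}$, which gives the claim. ∎
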